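# Almost linearly many breakpoints for the Fused Lasso Signal Approximator on images with power-law fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution path of the Fused Lasso Signal Approximator has at most $n-1$ breakpoints on a chain of $n$ points. On an image, fused sets can split as well as merge, and the simple count is lost. We prove that on the unweighted square grid with $n$ pixels, the whole path has $n^{1+o(1)}$ expected breakpoints for three kinds of data: an image drawn from the Fused Lasso prior and observed in white noise, an arbitrary image perturbed by a Gaussian free field, and a piecewise monotone image in Gaussian noise with spectrum $|\text{frequency}|^{-2\alpha}$, for any fixed $\alpha\in(0,1]$. In each case we require the ratios of the amplitudes, and the number of monotone pieces, to be $n^{o(1)}$. Under the same assumptions we compute the exact path in $n^{3/2+o(1)}$ expected operations. A fixed image in purely white noise is a borderline case, for which we obtain only $n^{3/2+o(1)}$ breakpoints.

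## 1 Introduction

Many penalized estimators depend piecewise linearly on their penalty parameter. A path algorithm exploits this by moving from one breakpoint to the next, so its cost is governed by the number of breakpoints. Here we study this number for the Fused Lasso Signal Approximator (FLSA; Tibshirani et al., 2005; Friedman et al., 2007). For data $y$ on a graph $(V,E)$ with $n$ nodes, the FLSA minimizes

$$
\frac12\sum_{i\in V}(y_i-\beta_i)^2+\lambda_1\sum_{i\in V}|\beta_i|+\lambda_2\sum_{\{i,j\}\in E}|\beta_i-\beta_j| .
$$

On a two-dimensional grid this is a discrete form of total variation denoising (Rudin et al., 1992). Solutions for $\lambda_1>0$ follow from those for $\lambda_1=0$ by soft-thresholding. We therefore set $\lambda_1=0$, write $\lambda=\lambda_2$, and denote the solution by $\beta(\lambda)$.

Hoefling (2009) gave a path algorithm for this problem. On a chain, fused sets never split, and the path takes at most $n-1$ steps and $O(n\log n)$ time. On a general graph, splits are detected by maximum flows. His simulations show that the method is practical for images, but he gives no upper bound on the number of steps. The dual algorithms of Tibshirani and Taylor (2011) and Arnold and Tibshirani (2016) must also visit every breakpoint.

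Related paths can be long. The Lasso path can have exponentially many pieces (Mairal and Yu, 2012), and a weighted chain can have order $n^2$ (Bento et al., 2018). Smoothed analysis (Spielman and Teng, 2004) gives a polynomial bound for the Lasso when the design is perturbed (Li and Singer, 2018). This does not apply to the FLSA, where the graph is fixed and only $y$ is random. We know of no published subquadratic bound for the whole path on a random image.

We show that, for a broad class of random images, the one-dimensional count remains correct up to a factor $n^{o(1)}$. The class includes the Bayesian model in which the FLSA is the posterior mode. It also includes Gaussian Markov random fields of the kind used in spatial statistics (Besag et al., 1991), whose $|\text{frequency}|^{-2}$ spectrum is the one observed in natural images (Field, 1987).

The main idea is to bound the rate of fusions and splits by the length of the level lines of the solution. The link is an integration by parts in the manner of Stein (1981). Level lines are short up to a scale determined by $\lambda$. Just beyond that scale, an argument from the random field Ising model (Aizenman and Wehr, 1990; Aizenman and Peled, 2019) shows that no larger fused sets occur.

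Section 2 gives the model and the results. Section 3 counts the breakpoints, Section 4 describes the algorithm, and Section 5 discusses what remains open. The longer proofs are in the Supplement.

## 2 Random images

### 2.1 The model

Let $V=\{1,\dots,L\}^2$ with nearest-neighbor edges, and $n=L^2\ge16$. Distances and diameters use the maximum norm, and $Q(x,r)$ is the set of nodes within distance $r$ of $x\in V$. For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $x\in\mathbb Z^2$ and a power of two $r\le L$, the *tent* of radius $r$ is

$$
\varphi_{x,r}(i)=\Big(1-\frac{|i_1-x_1|}{r}\Big)_+\Big(1-\frac{|i_2-x_2|}{r}\Big)_+,\qquad i\in V .
$$

Its entries sum to at most $r^2$. Tents of radius 1 centered in $V$ are coordinate vectors. We call $\theta\in\mathbb R^V$ *$\kappa$-regular* if, for every $t$, the indicator of $\{\theta>t\}$ changes value at most $\kappa$ times along each row and each column. This holds if each row and column consists of at most $\kappa$ monotone pieces. An image made of $k$ constant rectangles on a constant background is $2k$-regular.

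**Definition 1.** Let $0\le\alpha\le1$, $0<\delta\le R$ and $\kappa\ge1$. A random vector $y$ is an *$(\alpha,\delta,R,\kappa)$-image* if the following hold.

**(A)** $y$ has a density $f=e^{-H}$ with $H$ locally Lipschitz, and for every tent

$$
\mathbb E\exp\big(\delta r^{\alpha-1}|\langle\nabla H(y),\varphi_{x,r}\rangle|\big)\le2 .
$$

**(B)** With probability at least $1-n^{-10}$ we can write $y=\theta+z$, where $\theta$ is $\kappa$-regular, $\|\theta\|_\infty\le R$, and $|\langle z,\varphi_{x,r}\rangle|\le Rr^{1+\alpha}$ for every tent.

Informally, averages at scale $r$ fluctuate by at least $\delta r^{\alpha-1}$ and at most $Rr^{\alpha-1}$. Scale-invariant fields have $\alpha=1$, and white noise has $\alpha=0$.

### 2.2 Results

Let $N$ be the number of breakpoints of $\beta(\lambda)$ on $(0,\infty)$. For $\alpha>0$, let $\omega$ stand for a factor

$$
\omega=\exp\Big\{C\sqrt{\alpha^{-1}\log n}+C\alpha^{-1}\log\log n\Big\},
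$$

where again $C$ may change from line to line. For fixed $\alpha$, this is $n^{o(1)}$.

**Theorem 1.** *For an $(\alpha,\delta,R,\kappa)$-image with $\alpha>0$,*

$$
n-1\le\mathbb E N\le\omega\,\kappa\,(R/\delta)^{1+1/\alpha}\,n .
$$

**Theorem 2.** *For an $(\alpha,\delta,R,\kappa)$-image with $\alpha>0$, Algorithm 1 almost surely computes the exact path. For any $\Lambda\le\infty$, the expected number of arithmetic operations and comparisons that it spends on $[0,\Lambda]$ is at most*

$$
\omega\,\kappa\,(R/\delta)^{1+1/\alpha}\,n\,\min\{(1+\Lambda/\delta)^{1/\alpha},\sqrt n\}.
$$

*The algorithm does not need to know $\alpha,\delta,R$ or $\kappa$.*

Our first example is the Fused Lasso prior, with density proportional to

$$
\exp\Big(-\frac1\delta\sum_{\{i,j\}\in E}|x_i-x_j|-\frac{|\bar x|}{\delta}\Big).\tag{1}
$$

The term in the mean $\bar x$ only makes the prior proper, and does not affect the breakpoints. Without it, $\beta(\sigma^2/\delta)$ is the posterior mode when $x$ is observed in Gaussian white noise of variance $\sigma^2$.

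**Corollary 1.** *Let $y=x+v$, where $x$ has density (1) and $v$ is fixed or independent of $x$. Then the bounds of Theorems 1 and 2 hold with $\alpha=\kappa=1$ and $(R/\delta)^2$ replaced by $1+\mathbb E\|v\|_\infty^2/\delta^2$. In particular, for $v\sim N(0,\sigma^2I)$,*

$$
\mathbb EN\le(1+\sigma^2/\delta^2)\,n\,e^{C\sqrt{\log n}} .
$$

For the second example, let $K$ be the graph Laplacian plus $I/n$.

**Corollary 2.** *Let $0<\alpha\le1$ and $y\sim N(\theta,\Sigma)$, with $\delta^2K^{-\alpha}\preceq\Sigma\preceq\tau^2K^{-\alpha}$. If $\theta$ is $\kappa$-regular, the bounds of Theorems 1 and 2 hold with $R=\|\theta\|_\infty+\tau$. If $\alpha=1$, they hold for every $\theta$, with $\kappa=1$.*

The case $\alpha=1$ is a smoothed analysis of arbitrary images. At the other end, $\alpha$ may tend to zero. If $\kappa$ and $R/\delta$ are bounded, then $\mathbb EN=n^{1+o(1)}$ whenever $\alpha\log n/\log\log n\to\infty$. For exactly white noise we have a weaker result.

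**Proposition 1.** *Let $y\sim N(\theta,\sigma^2I)$ and $R=\|\theta\|_\infty+\sigma\sqrt{\log n}$. Then $\mathbb EN\le C(R/\sigma)n^{3/2}\log^3n$. If $\theta$ is $\kappa$-regular with $\kappa\ge1$, the expected number of breakpoints above $CR\log n$ is at most $C\kappa(R/\sigma)n\log^4n$.*

## 3 Counting the breakpoints

By rescaling $y$ and $\lambda$ we take $\delta=1$. We may assume that $n$ exceeds an absolute constant, since the deterministic bounds below cover smaller $n$.

### 3.1 Sets of fused variables

A *pattern* $s$ is the collection of signs $s_{ij}=\operatorname{sign}(\beta_i-\beta_j)$ of some vector $\beta$ along the edges. Its *fused sets* are the connected components of the graph that keeps the edges with $s_{ij}=0$. Put $b_i=\sum_{j\sim i}s_{ij}$, and let $e(A,B)$ count the edges between $A$ and $B$. If the solution has pattern $s$, summing the subgradient equations over a fused set $F$ gives

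$$
\beta_F=\frac{y(F)-\lambda b(F)}{|F|}.\tag{2}
$$

The remaining subgradient equations ask for a flow inside each fused set. By the max-flow min-cut theorem, the values (2) are optimal if

$$
\beta_B-\beta_A\ge0\quad\text{whenever $s$ places $B$ above an adjacent fused set $A$,}\tag{3}
$$

$$
\lambda e(U,F\setminus U)-y(U)+\lambda b(U)+|U|\beta_F\ge0\quad\text{for }\emptyset\ne U\subsetneq F.\tag{4}
$$

Conversely, these inequalities hold for the pattern of the solution.

The solution is continuous in $(y,\lambda)$, so (2) has several consequences. Each $\beta_i$ is 4-Lipschitz in $\lambda$ and nondecreasing in every $y_j$. As functions of $y_i$, the value $\beta_i$ has slope at least $1/n$, and $\beta_i-\beta_j$ is nondecreasing. Also $\|\beta\|_\infty\le\|y\|_\infty$, and by (4) all nodes are fused once $\lambda\ge2n\|y\|_\infty$. On the event in (B) we have $\|y\|_\infty\le2R$, so the path ends by $\lambda=4nR$.

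We also use the following fact, valid on any graph (Hochbaum, 2001; Chambolle, 2005). The *level sets* $\{\beta>t\}$ and $\{\beta\ge t\}$ are the smallest and the largest minimizer of

$$
\mathcal E(S)=\lambda e(S,V\setminus S)+t|S|-y(S).\tag{5}
$$

**Lemma 1.** *For almost every $y$, each breakpoint is one fusion of two sets or one split into two sets. At the breakpoint, the finer of the two patterns satisfies (3) with equality for these two sets. This inequality has nonzero slope in $\lambda$, and all other inequalities of that pattern are strict.*

The number of fused sets goes from $n$ to 1, so this gives $N\ge n-1$. To deal with rare events we need a crude upper bound.

**Lemma 2.** *Under (A), $N\le Cn^6$ almost surely. With probability at least $1-n^{-10}$, distinct breakpoints are more than $n^{-30}$ apart.*

### 3.2 The rate of fusions and splits

A *move* $w=(s,A,B)$ consists of a pattern and two of its adjacent fused sets, with $B$ above $A$. By (2),

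$$
\beta_B-\beta_A=\langle\nu_w,y\rangle-\lambda c_w,\qquad \nu_w=\frac{1_B}{|B|}-\frac{1_A}{|A|},\qquad c_w=\frac{b(B)}{|B|}-\frac{b(A)}{|A|}.
$$

Let $Z_w(\lambda)$ be the set of $y$ for which this difference vanishes and all other inequalities of $s$ are strict. By Lemma 1, at each breakpoint we have $y\in Z_w(\lambda)$ for a move with $c_w\ne0$. Define the surface integral

$$
p_w(\lambda)=\frac1{\|\nu_w\|_2}\int_{Z_w(\lambda)}f .
$$

Slicing $\mathbb R^V$ by parallel hyperplanes gives, for every Borel set $J$,

$$
\mathbb P\big(y\in Z_w(\lambda)\text{ for some }\lambda\in J\big)=|c_w|\int_Jp_w(\lambda)\,d\lambda .\tag{6}
$$

Always $|c_w|\le8$. If $y\in Z_w(\lambda)$ and $\|y\|_\inf ty\le2R$, then also $|c_w|=|\langle\nu_w,y\rangle|/\lambda\le4R/\lambda$.

There are exponentially many moves. The next lemma bounds their total weight by one expectation for each pair of nodes. Say that $w$ *separates* $i$ and $j$ if one of them lies in $A$ and the other in $B$. In that case let $F_w(i)$ be the set containing $i$.

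**Lemma 3.** *Under (A), for every $\lambda>0$ and all nodes $i,j$,*

$$
\sum_{w\text{ separates }i,j}\frac{p_w(\lambda)}{|F_w(i)|}\ \le\ q_{ij}:=\mathbb E\big[\partial_iH(y)\operatorname{sign}(\beta_i-\beta_j)\big].
$$

In particular $q_{ij}\ge0$. If we sum over $i$ in a box $Q$, we get

$$
\sum_{i\in Q}q_{ij}=\mathbb E\big\langle\nabla H(y),\,1_{Q\cap\{\beta>\beta_j\}}+1_{Q\cap\{\beta\ge\beta_j\}}-1_Q\big\rangle .\tag{7}
$$

A term-by-term bound would be proportional to the area of $Q$. We now show that the sum is controlled by the perimeters of the three sets.

### 3.3 The length of the level lines

Let $|\partial S|$ be the number of edges of $\mathbb Z^2$ leaving $S$. The next lemma is a standard multiscale estimate. Bounds of this kind for white noise underlie the risk analyses of Hütter and Rigollet (2016) and Zhang (2026).

**Lemma 4.** *Let $1\le r\le L$. Suppose that $|\langle v,\varphi_{x,k}\rangle|\le ak$ for all tents of radius $k\le r$. Then $|v(S)|\le Ca|\partial S|\log n$ for every set $S$ contained in a box of radius $r$.*

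Applied to $z$, it shows that level lines are short on small scales.

**Lemma 5.** *On the event in (B), if $r\ge1$ and $CRr^\alpha\log n\le\lambda$, every level set $S$ of $\beta(\lambda)$ satisfies $|\partial(S\cap Q(x,r))|\le C\kappa r$ for all $x$.*

Applied to $\nabla H$, it turns perimeter bounds into bounds on the rate of moves. Let $\mathcal M_\rho$ be the set of moves with $\operatorname{diam}(A\cup B)\le\rho$.

**Proposition 2.** *Let $y$ be an $(\alpha,1,R,\kappa)$-image with $\alpha\ge0$. Fix $\lambda>0$, $1\le\rho\le L$ and $P\ge1$. Suppose that on the event in (B), every level set satisfies $|\partial(S\cap Q(x,r))|\le Pr$ for all $x$ and $1\le r\le8\rho$. Then*

$$
\sum_{w\in\mathcal M_\rho}p_w(\lambda)\le CPn\log^3n,\qquad
\sum_{w\in\mathcal M_\rho}|A\cup B|\,p_w(\lambda)\le CP\rho\,n\log^2n .
$$

*Proof.* Let $X$ be the maximum of $|\langle\nabla H,\varphi_{x,k}\rangle|/k$ over the $O(n\log n)$ nonzero tents. By (A), $\mathbb EX^2\le C\log^2n$. Apply Lemma 4 to (7). Outside the event in (B), bound each perimeter by $4n$ and use Cauchy–Schwarz. This gives

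$$
\sum_{i\in Q(j,r)}q_{ij}\le CPr\log^2n,\qquad1\le r\le8\rho.\tag{8}
$$

For a move in $\mathcal M_\rho$, name its two sets $F$ and $F'$ so that $\operatorname{diam}F\le\operatorname{diam}F'$. Its *scale* is the power of two $r$ with $r/2<\operatorname{diam}F+1\le r$. Thus $r\le4\rho$. Choose a node of $F'$ adjacent to $F$.

At least $r/2$ nodes of $F'$ lie within distance $r$ of the chosen node. Indeed, $F'$ is connected. So either it contains a path leaving that box, or it lies in the box and has at least $\operatorname{diam}F+1$ nodes. For each of these nodes $j$, we have $F\subset Q(j,2r)$.

Summing Lemma 3 over $i\in F$ cancels the factor $1/|F|$. Hence

$$
\frac r2\sum_{w\in\mathcal M_\rho\text{ of scale }r}p_w\le\sum_j\sum_{i\in Q(j,2r)}q_{ij}\le CPrn\log^2n .
$$

There are $O(\log n)$ scales, which proves the first bound.

For the second bound, let $j$ range over the set with more elements and $i$ over the other set. Then

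$$
\frac12\sum_{w\in\mathcal M_\rho}|A\cup B|\,p_w\le\sum_j\sum_{i\in Q(j,\rho)}q_{ij},
$$

and (8) applies. ∎

The dimension enters in the first bound. A connected set of diameter $r$ has at least $r$ nodes, and in the plane this matches the perimeter of a box. No assumption on the shape of the fused sets is needed.

### 3.4 The size of the fused sets

Lemma 5 reaches the scale $(\lambda/R)^{1/\alpha}$, up to logarithms. Fused sets are not much larger than this.

**Theorem 3.** *Let $y$ be an $(\alpha,1,R,\kappa)$-image with $\alpha>0$ and $R\le n^{10}$. With probability at least $1-2n^{-10}$, simultaneously for all $\lambda$, every fused set of $\beta(\lambda)$ has diameter at most*

$$
\rho(\lambda)=\min\{L,\ \omega(1+\lambda)^{1/\alpha}\}.
$$

*Proof of Theorem 1.* If $R>n^{10}$, Lemma 2 suffices, so assume $R\le n^{10}$. Put

$$
r_1=\max\{1,(\lambda/(CR\log n))^{1/\alpha}\}.
$$

On the event in (B), the perimeter of a level set in a box of radius $r\le r_1$ is at most $C\kappa r$. This follows from Lemma 5, or is trivial if $r_1=1$. Covering a larger box by such boxes gives the bound $C\kappa r^2/r_1$.

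We have $\rho(\lambda)/r_1\le\omega R^{1/\alpha}$. So Proposition 2 applies at every $\lambda$, with $\rho=\rho(\lambda)$ and $P=\omega\kappa R^{1/\alpha}$.

Let $\mathcal G$ be the intersection of the events in (B) and Theorem 3. By (6) and the bounds on $c_w$,

$$
\mathbb E[N;\mathcal G]\le\int_0^{4nR}\min\Big\{8,\frac{4R}\lambda\Big\}\sum_{w\in\mathcal M_{\rho(\lambda)}}p_w(\lambda)\,d\lambda\le CRPn\log^4n .\tag{9}
$$

The complement of $\mathcal G$ contributes at most $Cn^{-4}$, by Lemma 2. ∎

The same calculation with the second bound of Proposition 2 gives

$$
\mathbb E\sum_{\text{breakpoints }\lambda\le\Lambda}|A\cup B|\le\omega\kappa R^{1+1/\alpha}n\,\rho(\Lambda).\tag{10}
$$

## 4 Outline of the algorithm

As in Hoefling's algorithm, we maintain the fused sets and the hitting times of adjacent sets. We determine the splitting times by a search that is refined only when necessary.

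While a fused set $F$ exists, the numbers $b_i$ for $i\in F$ do not change. With $\beta_F(\lambda)$ given by (2), put

$$
g_F(\lambda)=\max_{U\subset F}\big\{y(U)-\lambda b(U)-|U|\beta_F(\lambda)-\lambda e(U,F\setminus U)\big\}.
$$

This function is convex and nonnegative, and it vanishes when $F$ is created. By (4), $F$ splits at its last zero $\lambda_F$, unless it has been fused with another set before.

Evaluating $g_F$ and finding a maximizer is a maximum flow problem in a planar graph with several sources and sinks. Borradaile et al. (2017) solve such problems on $k$ nodes in $O(k\log^3k)$ operations.

If $g_F(u)>0$, the *Newton point* of $u$ is the root of a maximizing affine function at $u$, as in Dinkelbach (1967). It lies in $[\lambda_F,u)$, and it equals $\lambda_F$ exactly when $g_F$ vanishes there.

> **Algorithm 1: FLSA path on a grid**
>
> Start from singletons at $\lambda=0$, and put $\bar\lambda=2n\|y\|_\infty+1$. Keep a priority queue. Its *exact* entries are the future hitting times, one per edge, and the splitting times already determined.
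>
> When a set $F$ is created, update the hitting times on its edges. If $g_F(\bar\lambda)>0$, give $F$ the interval $[l,u]=[\text{current }\lambda,\bar\lambda]$, and insert $l$ as a *provisional* entry.
>
> While more than one set remains, inspect the smallest entry. Exact entries win ties.
>
> 1. If it is exact, perform and record the fusion or split, and remove the entries of the old sets.
> 2. If it is provisional, evaluate $g_F$ successively at the smallest exact entry (if this lies in $(l,u)$), at the midpoint of $[l,u]$, and at the Newton point of $u$. After each evaluation, move $l$ to that point if $g_F$ vanishes there, and move $u$ otherwise. If $g_F$ vanishes at the Newton point, make the entry exact.

The interval always contains $\lambda_F$, so events are performed in the correct order.

**Lemma 6.** *Step 2 is applied $O(n^2)$ times to each set. If $\|y\|_\infty\le2n^{10}$ and distinct breakpoints are more than $n^{-30}$ apart, it is applied $O(\log n)$ times.*

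*Proof of Theorem 2.* By Lemmas 2 and 6, the total cost is almost surely $O(n^9\log^3n)$. This covers the case $R>n^{10}$ and all events of probability $O(n^{-10})$. Otherwise, each set $F$ costs $O(|F|\log^4n)$, including queue operations. Charge this cost to the breakpoint that creates $F$, and apply (10). ∎

## 5 Conclusion

For images with power-law fluctuations and moderate amplitude ratios, splits increase the expected length of the FLSA path by at most a factor $n^{o(1)}$. This includes the model for which the estimator is the posterior mode. The exact path then costs $n^{3/2+o(1)}$ expected operations. For fixed $\alpha>0$, the part with $\lambda\le\delta n^{o(1)}$ costs $n^{1+o(1)}$.

We have not obtained the almost linear bound for the whole path of a fixed image in purely white noise. There, the noise in a box and the penalty on its boundary grow at the same rate, and the recursion behind Theorem 3 no longer contracts once $\lambda$ is large compared with the noise. This is the critical case of the random field Ising model (see Ding and Wirth, 2023). We also leave open whether $\omega$ can be replaced by a power of $\log n$, and whether the whole path can be computed in almost linear time.

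## Supplement

We keep $\delta=1$ and let $n$ be large.

### S.1 Integration along lines

Let $\varphi$ be a nonzero tent of radius $r$. By (A), on almost every line in direction $\varphi$, both $f$ and its derivative are integrable. On such a line $f$ tends to zero at both ends, and its supremum is at most the integral of $|\langle\nabla H,\varphi\rangle|f$. Therefore, for measurable $g\ge0$,

$$
\mathbb Eg(y)\le\mathbb E\Big[|\langle\nabla H(y),\varphi\rangle|\int_{\mathbb R}g(y+u\varphi)\,du\Big].
$$

Suppose that the inner integral is at most $G(y)$, where $0\le G\le G_{\max}$. Splitting the expectation at $|\langle\nabla H,\varphi\rangle|=r^{1-\alpha}\log^2n$ gives

$$
\mathbb Eg\le r^{1-\alpha}\big(\log^2n\ \mathbb EG+\epsilon_nG_{\max}\big),\qquad\epsilon_n=Ce^{-(\log n)^2/2}.\tag{11}
$$

### S.2 Proof of Lemma 1

Two inequalities of the same pattern have linearly independent gradients in $y$, except for the pair (4) belonging to $U$ and $F\setminus U$. The left sides of that pair sum to $2\lambda e(U,F\setminus U)>0$, so they cannot both vanish. For any other pair, the common zeros have codimension two in $(y,\lambda)$-space and project to a null set of $y$. Thus, for almost every $y$, no pattern ever has two equalities at the same $\lambda>0$.

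Start from singletons and follow a pattern until one inequality becomes tight. Its slope in $\lambda$ is then negative.

If it is of type (3), fuse $A$ and $B$ into $F$. The left side of (4) for $U=B$ equals

$$
-\frac{|A||B|}{|F|}(\beta_B-\beta_A),\tag{12}
$$

where $\beta_A,\beta_B$ are the affine functions of the old pattern. It becomes positive after the breakpoint. The other inequalities of the new pattern are strict, so that pattern is valid on an interval.

Now suppose that (4) is tight for $U\subset F$. Its left side is the sum of the left sides for the components of $U$. It is also the sum of the left sides for the sets $F\setminus U'$, where $U'$ runs over the components of $F\setminus U$. All these terms are nonnegative and only one inequality is tight. Hence $U$ and $F\setminus U$ are both connected.

The flow in $F$ saturates the cut between them. It therefore also certifies the pattern with $B=U$ above $A=F\setminus U$. By (12), the difference $\beta_B-\beta_A$ becomes positive after the breakpoint, and again all other inequalities are strict. ∎

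### S.3 Proof of Lemma 2

For each of the $O(n^2)$ attainable pairs $a=(e(S,V\setminus S),|S|)$, let $M_a(y)$ be the maximum of $y(S)$ over the sets with that pair.

At a breakpoint, let $t$ be the common value on $A\cup B$. By (2), the three sets

$$
S_0=\{\beta>t\},\qquad S_1=S_0\cup B,\qquad S_2=S_1\cup A
$$

have the same energy (5), so all are minimizers. If $a_0,a_1,a_2$ are their pairs, then $y(S_k)=M_{a_k}$. Moreover $a_1-a_0=(b(B),|B|)$ and $a_2-a_1=(b(A),|A|)$. Solving $\beta_A=\beta_B$ gives

$$
\lambda=\frac{|A|(M_{a_1}-M_{a_0})-|B|(M_{a_2}-M_{a_1})}{|A|b(B)-|B|b(A)}.
$$

So every breakpoint is the value of one of $O(n^6)$ fixed functions of $y$. The denominator is a nonzero integer of absolute value at most $2n^2$.

For the spacing we use an isolation argument like that of Beier and Vöcking (2006). Let $\psi$ be the difference of two of these functions. On a coordinate line, each $M_a$ has at most two affine pieces. Thus $\psi$ has at most seven, and their nonzero slopes have absolute value at least $1/(4n^4)$.

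The function $\psi$ is piecewise linear and positively homogeneous. So, almost everywhere, $\psi\ne0$ implies $\partial_i\psi\ne0$ for some $i$. On a line in direction $i$, the set where $|\psi|\le\eta$ and $\partial_i\psi\ne0$ has length at most $56n^4\eta$.

By (11) and a union bound over $\psi$ and $i$, two distinct breakpoints lie within $\eta$ of each other with probability at most $Cn^{17}\eta\log^2n$. Take $\eta=n^{-30}$. ∎

### S.4 Proof of Lemma 3

Assume $i\ne j$, since otherwise both sides vanish. Fix the coordinates $y_{-i}$ other than $y_i$. The difference $\beta_i-\beta_j$ is continuous and nondecreasing in $y_i$, and tends to $\pm\infty$ with $y_i$. Hence $\beta_i>\beta_j$ exactly when $y_i$ exceeds a threshold $u(y_{-i})$. Since $\partial_if=-f\,\partial_iH$,

$$
\mathbb E\big[\partial_iH\,1\{\beta_i>\beta_j\}\big]=\int f(u(y_{-i}),y_{-i})\,dy_{-i}.\tag{13}
$$

Let $w=(s,A,B)$ with $i\in B$ and $j\in A$, and let $y\in Z_w(\lambda)$. Then $\beta_i=\beta_j$. A small increase of $y_i$ makes all inequalities of $s$ strict, and so gives $\beta_i>\beta_j$. Thus $y_i=u(y_{-i})$.

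This also shows that $y$, $i$ and $j$ determine $w$. So the sets $Z_w(\lambda)$ of these moves are disjoint subsets of the graph of $u$. Projecting along coordinate $i$, the contribution of $Z_w(\lambda)$ to (13) is $|\nu_{w,i}|\,p_w=p_w/|B|$.

In the same way, $-\mathbb E[\partial_iH\,1\{\beta_i<\beta_j\}]$ bounds the sum of $p_w/|A|$ over moves with $i\in A$ and $j\in B$. Add the two inequalities. ∎

### S.5 Proofs of Lemmas 4 and 5

*Lemma 4.* Extend $v$ by zero to $\mathbb Z^2$. Let $\pi_k$ be the tent of radius $k$ at the origin, defined on all of $\mathbb Z^2$ and divided by $k^2$. Then $\pi_1$ is the unit mass, and $\pi_{2k}=\pi_k*\mu_k$. Here $\mu_k$ is the product of two copies of the distribution $(\frac14,\frac12,\frac14)$ on $\{-k,0,k\}$.

Let $r'$ be the largest power of two not exceeding $r$. Summing over powers of two,

$$
1_S=\sum_{k<r'}(1_S-1_S*\mu_k)*\pi_k+1_S*\pi_{r'} .
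$$

By assumption, $|\langle v,g*\pi_k\rangle|\le a\|g\|_1/k$ for every finitely supported $g$. Translating one step at a time gives $\|1_S-1_S*\mu_k\|_1\le k|\partial S|$. Counting row by row gives $|S|\le(2r+1)|\partial S|$. So each of the $O(\log n)$ terms contributes at most $Ca|\partial S|$. ∎

*Lemma 5.* We may assume $r\le L$. Let $S$ minimize (5), and put $Q=Q(x,r)$ and $S'=\{\theta>t\}\cap Q$. Then $|\partial S'|\le C\kappa r$, and $S'$ minimizes $\sum_{i\in U}(t-\theta_i)$ over $U\subset Q$. Comparing $S$ with $(S\setminus Q)\cup S'$ gives

$$
\lambda\big(|\partial(S\cap Q)|-C\kappa r\big)\le z(S\cap Q)-z(S').
$$

By Lemma 4 with $a=Rr^\alpha$, the right side is at most $\frac\lambda2(|\partial(S\cap Q)|+|\partial S'|)$. Rearranging proves the claim. ∎

### S.6 Proof of Theorem 3

**Local solutions.** Fix $\lambda$ and $t$. For $U\subset V$, let $d_U(i)$ count the neighbors of $i$ in $V\setminus U$. Let $\beta^{U,\pm}$ solve the FLSA on $U$ with data $y_i\pm\lambda d_U(i)$.

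The restriction of $\beta$ to $U$ solves an FLSA whose data lie between these two. Monotonicity in the data, applied to $\beta$ and to the local solutions, gives

$$
\beta^{U',-}_i\le\beta^{U,-}_i\le\beta_i\le\beta^{U,+}_i\le\beta^{U',+}_i,\qquad i\in U'\subset U.\tag{14}
$$

The set $\{\beta^{U,+}>t\}\cup(V\setminus U)$ minimizes (5) among sets containing $V\setminus U$. The set $\{\beta^{U,-}>t\}$ minimizes it among subsets of $U$. Define

$$
I_i(r)=1\big\{\beta_i^{Q(i,r),-}\le t<\beta_i^{Q(i,r),+}\big\},\qquad m(r)=\sum_i\mathbb EI_i(r).
$$

**A recursion.** For powers of two $r$ with $2r\le L$, we claim that

$$
m(8r)\le C_1\lambda r^{-\alpha}\log^2n\,\big(m(r)+n\epsilon_n\big),\tag{15}
$$

with $C_1$ absolute. The proof adapts the surface tension bounds of Aizenman and Peled (2019).

Fix $x\in V$. Put $U=Q(x,7r)$ and $\varphi=\varphi_{x,2r}$, and let $U_0=Q(x,2r-1)$ be the support of $\varphi$. Let $\Phi^\pm(u)$ be the minimum of (5) for data $y+u\varphi$, with $V\setminus U$ forced into the set $(+)$ or out of it $(-)$.

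Almost everywhere, the derivative of $\Phi^\pm$ is minus the sum of $\varphi$ over a minimizer. Since $\varphi\ge1/4$ on $Q(x,r)$, (14) gives

$$
\frac d{du}(\Phi^--\Phi^+)\ge\frac14\sum_{i\in Q(x,r)}I_i(8r)\Big|_{y+u\varphi}.
$$

For large positive $u$ the minimizers contain $U_0$, and for large negative $u$ they avoid it. So the integral of the left side over $\mathbb R$ is

$$
T=\Phi^{+-}+\Phi^{-+}-\Phi^{++}-\Phi^{--}.
$$

Here the minima are taken for data $y$. The first sign prescribes membership on $U_0$, and the second prescribes it on $V\setminus U$.

Let $S^{++}\supset S^{--}$ be the minimizers given by $\beta^{U\setminus U_0,\pm}$. For an integer $k\in[4r,5r)$, exchange these two sets inside $Q(x,k)$. This produces competitors for $\Phi^{+-}$ and $\Phi^{-+}$. Their total energy exceeds $\Phi^{++}+\Phi^{--}$ by $2\lambda$ for each edge that leaves $Q(x,k)$ and has both ends in $S^{++}\setminus S^{--}$. All other terms are unchanged.

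The inner end $j$ of such an edge has $I_j(r)=1$, by (14) and because $Q(j,r)\subset U\setminus U_0$. Each node is the inner end of at most two such edges. Averaging over $k$ gives

$$
T\le\frac{4\lambda}r\sum_{j\in Q(x,5r)}I_j(r).
$$

Now (11) yields

$$
\sum_{i\in Q(x,r)}\mathbb EI_i(8r)\le C\lambda r^{-\alpha}\log^2n\,\Big(\sum_{j\in Q(x,5r)}\mathbb EI_j(r)+r^2\epsilon_n\Big).
$$

Sum over $x\in V$. Each node appears at least $r^2$ times on the left and at most $Cr^2$ times on the right. This proves (15).

**Iteration.** Let $r_0\ge1$ be the smallest power of two with $C_1\lambda r_0^{-\alpha}\log^2n\le1/2$. As long as $8^kr_0\le L$, iterating (15) gives

$$
m(8^kr_0)\le n\,8^{-\alpha k(k-1)/2}+n\epsilon_n .
$$

Take $k=\lceil C\sqrt{\alpha^{-1}\log n}\rceil$ and $r(\lambda)=8^kr_0$. Then $r(\lambda)$ is nondecreasing in $\lambda$, and $10r(\lambda)\le\omega(1+\lambda)^{1/\alpha}$. Whenever $r(\lambda)\le L$, we have $m(r(\lambda))\le n^{-300}$ for every $t$.

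**Three nodes at nearly the same level.** Let $r=r(\lambda)\le L$ and $h=n^{-100}$. Fix three nodes at mutual distance more than $2r$. If one of them, $i$, has $|\beta_i-t|\le5h$ and $I_i(r)=0$, then (14) implies the event

$$
D_i=\Big\{\min_\pm\big|\beta_i^{Q(i,r),\pm}-t\big|\le5h\Big\}.
$$

Both local values have slope at least $1/n$ in $y_i$. Hence $D_i$ has length at most $20nh$ on each line in direction $i$. The events of the other two nodes do not depend on $y_i$. Applying (11) to the three coordinates in turn, the probability that all three nodes have $|\beta_i-t|\le5h$ is at most

$$
n^{-300}+(20nh\log^2n)^3+C\epsilon_n\le n^{-296}.\tag{16}
$$

**All penalty parameters.** On the event in (B), suppose that some fused set of $\beta(\lambda)$ has diameter greater than $\rho(\lambda)$. Then $\rho(\lambda)<L$, so $\lambda<L$ and the diameter exceeds $10r(\lambda)$. Being connected, the set contains three nodes at mutual distance more than $2r(\lambda)$. Their common value lies in $[-2R,2R]$.

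Round $\lambda$ and this value down to multiples $\lambda'$ and $t$ of $h$. Since $\beta$ is 4-Lipschitz in $\lambda$, the three nodes satisfy $|\beta_i(\lambda')-t|\le5h$. There are at most $n^3$ triples and $Cn^{211}$ pairs $(\lambda',t)$. By (16), the probability of any such occurrence is less than $n^{-10}$. Adding the failure probability in (B) finishes the proof. ∎

### S.7 Proof of Lemma 6

After an unsuccessful Newton step, the slope of the maximizing affine function at $u$ strictly decreases. These slopes are multiples of $1/|F|$ and have size $O(n)$. This gives the first bound.

Under the additional assumptions, $O(\log n)$ applications of step 2 give $u-l<n^{-30}$. Suppose that step 2 is applied again. Since $l$ is the smallest entry, the next unprocessed breakpoint lies in $[l,\lambda_F]$. So does the breakpoint at which $F$ disappears. By the spacing assumption, these are the same breakpoint.

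If it is a fusion, its time is the smallest exact entry. The first evaluation moves $l$ to that time, and the fusion is performed before $F$ is inspected again.

If it is a split into $B$ above $A$, there is no breakpoint in $(\lambda_F,u]$. At $u$, the FLSA on $F$ with data $y_i-ub_i$ therefore has the two values $\beta_B>\beta_F(u)>\beta_A$. By (5), $B$ is the unique maximizer in $g_F(u)$. The Newton point is then $\lambda_F$, and the entry becomes exact. ∎

### S.8 Proof of Corollary 1

Condition on $v$. Condition (A) is invariant under translation, so it suffices to check it for $x$. We will verify it with a small absolute constant in place of $\delta=1$.

**Condition (A).** Let $H$ be the negative log density of $x$, and let $\varphi$ be a tent of radius $r$. Put

$$
\Delta=H(x+\varphi)+H(x-\varphi)-2H(x).
$$

An edge contributes $2(|\varphi_i-\varphi_j|-|x_i-x_j|)_+$ to $\Delta$, and $|\varphi_i-\varphi_j|\le1/r$. Color the grid as a checkerboard. For a black node $i$, let $\chi_i$ indicate that $x_i$ is within $1/r$ of the value at some neighbor. Then

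$$
\Delta\le2+\frac8r\sum_i\chi_i,
$$

where the sum runs over $O(r^2)$ black nodes.

Since $|\partial_iH|\le5$, the conditional density of $x_i$ given the other coordinates is at most $5/2$. So $\chi_i=1$ has conditional probability at most $20/r$. The other indicators do not depend on $x_i$. Consequently

$$
\mathbb Ee^\Delta\le e^2\Big(1+\frac{20}r(e^{8/r}-1)\Big)^{Cr^2}\le C.
$$

By convexity, $\langle\nabla H,\varphi\rangle\le\Delta+H(x)-H(x-\varphi)$. Also $\mathbb Ee^{H(x)-H(x-\varphi)}=1$. Cauchy–Schwarz therefore gives $\mathbb Ee^{\langle\nabla H,\varphi\rangle/2}\le C$. The same holds for $-\varphi$, and Jensen's inequality gives $\mathbb Ee^{c|\langle\nabla H,\varphi\rangle|}\le2$.

**Condition (B).** The mean $\bar x$ has a Laplace distribution. For the centered field, use the normal scale mixture of Andrews and Mallows (1974),

$$
e^{-|a|}=\int_0^\infty(2\pi\tau)^{-1/2}e^{-a^2/(2\tau)-\tau/2}\,d\tau,
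$$

with one variable $\tau_e$ per edge. Given these variables, the centered field is Gaussian. Its precision on the space of mean-zero vectors is the Laplacian with edge weights $1/\tau_e$.

As a function of one $\tau_e$, the determinant of this precision has the form $a+a'/\tau_e$ with $a,a'\ge0$. Integrating out the field, the density of $\tau_e$ given the other edge variables is proportional to

$$
(a\tau_e+a')^{-1/2}e^{-\tau_e/2}.
$$

The first factor is nonincreasing, so $\mathbb P(\tau_e>u)\le e^{-u/2}$. Thus all $\tau_e$ are at most $30\log n$, except with probability $2n^{-14}$.

The grid Laplacian has eigenvalues at least $c|k|^2/n$, for $k\in\{0,\dots,L-1\}^2$. Its orthonormal cosine eigenvectors have squared entries at most $4/n$. Hence its pseudoinverse, and also $K^{-1}$, have all entries bounded by $C\log n$.

On the event above, the conditional variances of the field are therefore at most $C\log^2n$. It follows that $\|x\|_\infty\le C\log^2n$ with probability at least $1-n^{-10}$. So (B) holds with $\alpha=\kappa=1$, $\theta=0$, $z=y$ and $R=\|v\|_\infty+C\log^2n$. Apply Theorems 1 and 2, and average over $v$. ∎

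### S.9 Proofs of Corollary 2 and Proposition 1

A tent of radius $r$ satisfies $\|\varphi\|_2^2\le r^2$ and $\varphi^TK\varphi\le C$. The bound on the entries of $K^{-1}$ gives $\varphi^TK^{-1}\varphi\le Cr^4\log n$. Hölder's inequality in an eigenbasis of $K$ then yields

$$
\varphi^TK^\alpha\varphi\le Cr^{2-2\alpha},\qquad\varphi^TK^{-\alpha}\varphi\le Cr^{2+2\alpha}\log^\alpha n .
$$

Put $z=y-\theta$. The variable $\langle\nabla H,\varphi\rangle=\varphi^T\Sigma^{-1}z$ is centered Gaussian with variance $\varphi^T\Sigma^{-1}\varphi$. So the first inequality gives (A), with $\delta$ reduced by a constant factor. The second inequality and a union bound give (B), with

$$
R=\|\theta\|_\infty+C\tau(\log n)^{(1+\alpha)/2}.
$$

When $\alpha=1$, any $\theta$ can be absorbed into $z$, because $|\langle\theta,\varphi\rangle|\le\|\theta\|_\infty r^2$. The constants and logarithms are absorbed into $\omega$. This proves Corollary 2.

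For Proposition 1, take $\alpha=0$, and note that every $\theta$ is $L$-regular. Use (9) with $\rho(\lambda)=L$ and with $\mathcal G$ the event in (B), so that Theorem 3 is not needed. Proposition 2 always applies with $P=CL$, which gives the first bound. If $\theta$ is $\kappa$-regular and $\lambda\ge CR\log n$, Lemma 5 allows $P=C\kappa$, which gives the second. ∎
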